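# Exponential Instability of Blind Deconvolution in the Meyer Wavelet Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Takahashi, Tanaka, and Ikeda tested Bregman proximal DC algorithms on blind deconvolution with a short filter and an image in a Meyer wavelet subspace. We show that this model is exponentially unstable. Let the subspace be the exact one-level Meyer approximation space, let the filter window have side $2n+1$, and put $\rho=2+\sqrt3$. For every nonnegative blur and every image, the high frequencies of the image can be almost doubled, with its mean fixed and the blur adjusted, while the data change by $O(\rho^{-n})$ times the norm of the image. We then study the angle between filter perturbations and image perturbations. For images of side between $n^3$ and $e^{o(n)}$ whose coefficient spectrum has subexponential dynamic range, the largest angle over all blurs is $\rho^{-n+o(n)}$. The exponent at least doubles for separable blurs whose end taps are not exponentially small. For the box blur with side coprime to that of the image, and with high probability for random separable blurs, the global condition number is exactly $\rho^{2n+o(n)}$.

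**Keywords:** blind deconvolution, Meyer wavelet, condition number, Bregman proximal DC algorithms

## 1. Introduction

Let $y=f*g$ be the circular convolution of an unknown filter $f$ and an unknown image $g$ on $(\mathbb Z/M\mathbb Z)^d$. Here $d$ is fixed and $M$ is even. A *filter* is a real signal supported in $\{-n,\dots,n\}^d$, where $K:=2n+1\le M$. The image lies in a known subspace $V$.

Takahashi, Tanaka, and Ikeda [12] estimate the taps $h$ of $f$ and the coefficients $x$ of $g$ by minimizing $F+G$, where $F=\frac12\|f*g-y\|^2$ and $G$ is a regularizer. They apply the Bregman proximal DC algorithm (BPDCA) and its extrapolated version (BPDCAe) [11]. Their experiments use $d=2$, $M=512$, a $48\times48$ window, nonnegativity constraints, $G=\theta\|h\|_1$, and $M^2/4$ Meyer wavelet coefficients. They report that the filter is not fully recovered. We ask how much a better algorithm could achieve in this model.

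The retained coefficients are not listed in [12]. We take the standard choice of that dimension, which discards the finest details. Let $\varphi_0$ be a Meyer low-pass filter. It is even, continuous, and $2\pi$-periodic. It is positive for $|\omega|<2\pi/3$ and zero for $2\pi/3\le|\omega|\le\pi$, and it satisfies $\varphi_0(\omega)^2+\varphi_0(\omega+\pi)^2=1$. With $\varphi(\omega)=\prod_i\varphi_0(\omega_i)$, we set

$$V=\{g\text{ real}:\ \hat g=\varphi X\text{ for some }X\text{ that is }\pi\text{-periodic in each variable}\}. \tag{1}$$

Thus $X(\omega)$ is a constant multiple of $\hat x(2\omega)$.

Stable recovery is known for random subspaces [1, 6], and identifiability is known for generic ones [7]. These results do not cover (1). The known instability of the convex relaxation is polynomial in the dimensions [5].

The closest work concerns communication channels. For $d=1$, model (1) is a two-channel identification problem, which is governed by the cross relation of [14]. Van der Veen [13] and Ciblat and Loubaton [3] showed that band limitation degrades blind channel estimators, and [3] traced this to Slepian's spheroidal sequences [9]. Section 2 uses the same mechanism, with Dolph's window [4] in place of those sequences. It gives explicit bounds that hold for all blurs and do not depend on an estimator.

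Our main results are the exact exponential rates, which to our knowledge are new even for $d=1$. Put $\rho=2+\sqrt3$. Let $\sigma$ be the sine of the angle between filter and image perturbations, and let $\kappa$ be the global condition number of the image. Both are defined in Section 2.1. Under the size and spectral assumptions (4) below, we prove the following.

| Blur | $\sigma$ | $\kappa$ |
|---|---|---|
| Any blur that is injective on $V$ | $\le\rho^{-n+o(n)}$ | $\ge\rho^{n-o(n)}$ |
| An explicit positive blur | $=\rho^{-n+o(n)}$ | $\ge\rho^{n-o(n)}$ |
| Injective and separable, with end taps $\ge e^{-o(n)}$ | $\le\rho^{-2n+o(n)}$ | $\ge\rho^{2n-o(n)}$ |
| Box with $\gcd(K,M)=1$, or random separable with high probability | $=\rho^{-2n+o(n)}$ | $=\rho^{2n+o(n)}$ |

In the last row, deblurring with a known filter has a subexponential condition number. Blindness alone therefore costs asymptotically $20\log_{10}\rho\approx11.4$ dB for each pixel of filter width.

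Section 2 gives the bounds for all blurs and their consequences for the algorithms of [12]. Section 3 determines the exact rates, and Section 4 lists what remains open.

**Notation.** We write $\hat g(\omega)=\sum_jg_je^{i\langle j,\omega\rangle}$. The *grid* is $(2\pi/M)\mathbb Z^d$ modulo $2\pi$, and the squared Euclidean norm $\|g\|^2$ is the mean of $|\hat g|^2$ over it. For $g\in V$, we put $\chi(g)=\max|X|/\min|X|$. The Chebyshev polynomial of degree $n$ is $T_n$, so that $T_n(2)=(\rho^n+\rho^{-n})/2$. The Bregman distance of $H$ is $D_H$.

## 2. Lower Bounds for Every Blur

### 2.1. Condition Numbers

We call $(f,g)$ *admissible* if $\|f\|_1=1$, $g\in V\setminus\{0\}$, and convolution by $f$ is injective on $V$. Without injectivity, the image cannot be recovered even when $f$ is known.

**Definition 1.** The *global condition number* $\kappa(f,g)$ is the least constant such that

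$$\operatorname{dist}(g,\mathbb Rg')\le\kappa\,\|f'*g'-f*g\|$$

for all filters $f'$ and all $g'\in V$.

**Definition 2.** For an admissible pair, let $\mathcal U=\{e*g: e\text{ is a filter}\}$ and

$$\sigma(f,g)=\min\{\operatorname{dist}(v,f*V):\ v\in\mathcal U,\ v\perp y,\ \|v\|=1\}.$$

Both $\mathcal U$ and $f*V$ contain $y$, which reflects the scaling ambiguity. The number $\sigma$ is the sine of their next principal angle. It does not depend on how filters and images are parametrized.

Let $\Pi$ be the orthogonal projection onto $f*V$. Its compression to $\mathcal U$ is positive semidefinite and fixes $y$. The largest eigenvalue of this compression on $y^\perp$ is $1-\sigma^2$.

**Lemma 1.** *An admissible pair satisfies $\kappa\ge\sqrt{1-\sigma^2}/\sigma$.*

*Proof.* Let $v=e*g$ attain $\sigma$, and take $u\in V$ with $f*u=\Pi v$. As $t\downarrow0$, the pair $(f+te,g-tu)$ changes the data by $t\sigma+O(t^2)$. Moreover,

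$$\operatorname{dist}(g,\mathbb R(g-tu))=t\operatorname{dist}(u,\mathbb Rg)+O(t^2).$$

Convolution by $f$ is nonexpansive, and $\Pi v\perp y$. Hence $\operatorname{dist}(u,\mathbb Rg)\ge\|\Pi v\|=\sqrt{1-\sigma^2}$. ∎

### 2.2. Nearly Indistinguishable Solutions

Let $\Omega=[-\pi/3,\pi/3]^d$. By (1), $V$ contains every real signal with spectrum in $\Omega$. Define the filter $\psi_n$ by

$$\hat\psi_n(\omega)=\prod_{i=1}^d\frac{T_n(2\cos\omega_i)}{T_n(2)}.$$

Each factor has modulus at most one. If $\omega\notin\Omega$ and $\varphi(\omega)\ne0$, then $|2\cos\omega_i|\le1$ for some $i$. Therefore

$$|\hat\psi_n(\omega)|\le1/T_n(2)\qquad(\omega\notin\Omega,\ \varphi(\omega)\neq0). \tag{2}$$

The taps of $\psi_n$ sum to one, and they are nonnegative. Indeed, $T_n(2t)=\sum_kT_n^{(k)}(t)t^k/k!$, and nonnegative combinations of Chebyshev polynomials are closed under derivatives and products.

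**Theorem 1.** *Let $f\ge0$, $\|f\|_1=1$, and $g\in V$. For all but finitely many $\Lambda\ge1$, there are a filter $f'\ge0$ with $\|f'\|_1=1$ and an image $g'\in V$ such that*

$$\hat g'(0)=\hat g(0),\qquad \hat g'=\Lambda\hat g\ \text{ outside }\Omega,\qquad \|f'*g'-f*g\|\le\frac{\Lambda-1}{T_n(2)}\|g\|.$$

*Proof.* Put $f'=(f+(\Lambda-1)\psi_n)/\Lambda$. Apart from finitely many $\Lambda$, we have $\hat f'\ne0$ at every grid point where $\hat f\ne0$.

On $\Omega$, let $\hat g'=\hat f\hat g/\hat f'$, read as zero where $\hat f=0$. Outside $\Omega$, let $\hat g'=\Lambda\hat g$. Then $g'-\Lambda g$ is real with spectrum in $\Omega$, so $g'\in V$. Also $\hat f(0)=\hat f'(0)=1$, so $\hat g'(0)=\hat g(0)$.

The residual vanishes on $\Omega$ and equals $(\Lambda-1)\hat\psi_n\hat g$ outside it. The claim follows from (2). ∎

**Remark 1.** The proof works for any window containing $\{-n,\dots,n\}^d$. For the sizes in [12], we may take $n=23$, and $T_{23}(2)>7\times10^{12}$. With $\Lambda$ close to 2, about five ninths of the coefficient spectrum is almost doubled. The mean of the image and the value of $\theta\|h\|_1$ are unchanged, and the data move by less than $1.5\times10^{-13}\|g\|$. The theorem does not enforce $x>0$. For an admissible pair, that constraint is preserved when $\Lambda$ is close to 1.

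The same window bounds the angle, with no sign condition on the blur.

**Theorem 2.** *Let $(f,g)$ be admissible, and let $\eta$ be the filter with $\hat\eta=i\sin(\omega_1)\hat\psi_{n-1}$. If $\eta*g\neq0$, which holds whenever $\chi(g)<\infty$, then*

$$\sigma(f,g)\le\frac{\|g\|}{T_{n-1}(2)\,\|\eta*g\|}\le\frac{nK^{d/2}\chi(g)}{T_{n-1}(2)}.$$

*Proof.* Choose $e=\alpha\psi_{n-1}+\beta\eta$ with $\alpha^2+\beta^2=1$ and $e*g\perp y$. Since $\sin^2\omega_1\le\alpha^2+\beta^2\sin^2\omega_1\le1$, we have

$$|\hat\eta|\le|\hat e|\le|\hat\psi_{n-1}|. \tag{3}$$

By injectivity, $\hat f$ has no zero at a grid point of $\Omega$. Thus $f*V$ contains all real signals with spectrum in $\Omega$. Now (2) and (3) give $\operatorname{dist}(e*g,f*V)\le\|g\|/T_{n-1}(2)$ and $\|e*g\|\ge\|\eta*g\|$. This proves the first inequality.

The functions $|\hat\eta|^2$ and $|X|^2$ are $\pi$-periodic in each variable. The $2^d$ shifts of $\varphi^2$ by $\{0,\pi\}^d$ sum to one. It follows that $\|\eta*g\|/\|g\|\ge\|\eta\|/\chi(g)$. Finally, differentiating $\hat\eta$ at zero gives $\sum_jj_1\eta_j=1$, so $\|\eta\|\ge1/(nK^{d/2})$. ∎

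### 2.3. Stability Analysis of the Algorithms

We take $G=0$ and write $z=(h,x)$. As in [12], let $F=F_1-F_2$ with $F_1$, $F_2$, and $H/\lambda-F_1$ convex. Here $H$ is the kernel and $\lambda$ is the step size. The decomposition is otherwise arbitrary.

BPDCAe obtains $z^{k+1}$ by minimizing

$$\langle\nabla F_1(w^k)-\nabla F_2(z^k),z\rangle+D_H(z,w^k)/\lambda$$

over the convex feasible set. It starts with $z^{-1}=z^0$, and its restart rule ensures $D_H(z^k,w^k)\le D_H(z^{k-1},z^k)$. BPDCA is the case $w^k=z^k$.

**Corollary 1.** *Suppose that $H$ is 1-strongly convex. If BPDCA(e) starts at a feasible pair $(f',g')$ from Theorem 1, then*

$$\|z^k-z^0\|\le k\sqrt\lambda\,(\Lambda-1)\|g\|/T_n(2).$$

*Proof.* Up to a constant, the subproblem minimizes $F(z)+D_{F_2}(z,z^k)+D_{H/\lambda-F_1}(z,w^k)$. This function differs from $H/\lambda$ by an affine function. Comparing its values at $z^k$ and at the minimizer gives

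$$F(z^{k+1})+\tfrac1\lambda D_H(z^k,z^{k+1})\le F(z^k)+\tfrac1\lambda D_H(z^k,w^k)\le F(z^k)+\tfrac1\lambda D_H(z^{k-1},z^k).$$

Hence $\|z^{k+1}-z^k\|^2\le2\lambda F(z^0)$ for every $k$. ∎

**Corollary 2.** *Let an interior feasible point $z^\circ=(h^\circ,x^\circ)$ represent an admissible pair with $y=f*g$, and suppose that $e\mapsto e*g$ is injective. Apart from the eigenvalue 1 caused by scaling, the following hold.*

1. *The linearization of alternating minimization at $z^\circ$ has the eigenvalue $1-\sigma^2$.*
2. *Suppose that $H$ is $C^2$ near $z^\circ$, and that its Hessian form $\mathcal H$ at $z^\circ$ is positive definite with $\mathcal H(e,0)\le\gamma\mathcal H(e,\xi)$ for all $(e,\xi)$. Then the linearization of BPDCA has an eigenvalue at least $1-\gamma\sigma^2$.*

*Proof.* Differentiate the two normal equations at zero residual. One sweep of alternating minimization then maps $v=e*g$ to the projection of $\Pi v$ onto $\mathcal U$. This proves the first claim.

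The linearization of BPDCA is $I-\lambda(\nabla^2H)^{-1}\nabla^2F$. Take $e,u,v$ as in Lemma 1, and let $\xi$ be the coefficient vector of $u$. On $\alpha(h^\circ,-x^\circ)+\beta(e,-\xi)$, the Hessian form of $F$ equals $\beta^2\sigma^2$. Since $H/\lambda-F$ is convex, the value of $\mathcal H$ on this vector is at least

$$\lambda\|\alpha y+\beta v\|^2/\gamma\ge\lambda\beta^2/\gamma.$$

By the Courant–Fischer theorem, $\lambda(\nabla^2H)^{-1}\nabla^2F$ has two eigenvalues at most $\gamma\sigma^2$. ∎

The kernel $\frac14\|z\|^4+\frac12\|z\|^2$ of [12] is 1-strongly convex and satisfies the hypothesis with $\gamma=3$. A kernel $H_1(h)+H_2(x)$ has $\gamma=1$. Thus neither another DC decomposition nor separate preconditioning of the two blocks removes the slow mode.

### 2.4. Other Subspaces

Software often replaces $\varphi_0$ by a finite filter, and then the figure in Remark 1 need not apply. The next bound covers any subspace that approximates smooth images.

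For $0<a<\pi$, define filters $\psi$ and $\eta_a$ by

$$\hat\psi(\omega)=\prod_i\frac{T_{2n-2}(\cos(\omega_i/2)/\cos(a/2))}{T_{2n-2}(1/\cos(a/2))},\qquad\hat\eta_a=i\sin(\omega_1)\hat\psi.$$

Since $\operatorname{arccosh}(1/\cos t)\ge t$, we have $|\hat\psi|\le2e^{-(n-1)a}$ outside $[-a,a]^d$.

**Proposition 1.** *Let $V$ be any subspace such that $\operatorname{dist}(u,V)\le\varepsilon\|u\|$ for all real $u$ with spectrum in $[-a,a]^d$, where $\varepsilon\le1/2$. Let $g\in V\setminus\{0\}$ and $\|f\|_1=1$, and suppose that $\hat f$ has no zero at a grid point of $[-a,a]^d$. If $\ell:=2e^{-(n-1)a}\|g\|\le\|\eta_a*g\|/2$, then*

$$1/\kappa(f,g)\le2\varepsilon+4\ell/\|\eta_a*g\|.$$

*Proof.* For $e=\alpha\psi+\beta\eta_a$, let $\hat u=\hat e\hat g/\hat f$ on $[-a,a]^d$ and $\hat u=0$ elsewhere. Choose $\alpha^2+\beta^2=1$ so that $u\perp g$. As in (3), we obtain $\|e*g-f*u\|\le\ell$ and $\|u\|\ge\|f*u\|\ge\|\eta_a*g\|/2$.

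The projection $u_V$ of $u$ onto $V$ is orthogonal to $g$ and has norm at least $\|u\|/2$. To first order, $(f+te,g-tu_V)$ changes the data by at most $t(\ell+\varepsilon\|u\|)$. Let $t\downarrow0$ in Definition 1. ∎

For example, let (1) be generated by a fixed orthogonal wavelet filter with $\nu$ vanishing moments, so that $|\varphi_0(\omega+\pi)|=O(|\omega|^\nu)$. Then $\varepsilon=O(a^\nu)$. Suppose that $\chi(g)\le n^{O(1)}$, and take $a=C\log n/n$ with $C$ large. As before, $\|\eta_a\|\ge1/(nK^{d/2})$. Most of this norm lies in $[-a,a]^d$, where $|\varphi|\ge1/2$. Thus $\|\eta_a*g\|\ge n^{-O(1)}\|g\|$, with an exponent independent of $C$. For every blur without a zero on the grid, Proposition 1 gives $\kappa\ge c(n/\log n)^\nu$ with a constant $c>0$.

## 3. Exact Rates

We return to the Meyer subspace. From now on, we consider sequences of instances with

$$n\to\infty,\qquad n^3\le M\le e^{o(n)},\qquad\chi(g)\le e^{o(n)}. \tag{4}$$

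We write $a\lesssim b$ if $a\le e^{o(n)}b$, uniformly in the test polynomials and competing pairs. We write $a\approx b$ if both $a\lesssim b$ and $b\lesssim a$. Under (4), maxima and root mean squares over the grid are equivalent in this sense.

### 3.1. Reduction to Polynomials

Split the grid into the classes $\omega+\{0,\pi\}^d$. On each class, let $a_e\in\mathbb C^{2^d}$ be the vector of values of $\varphi\hat e$. Note that $|a_e|\le\|e\|_1$. Convolution by $f$ is injective on $V$ exactly when no $a_f$ vanishes. With maxima taken over the classes, put

$$R(e)=\max\operatorname{dist}(a_e,\mathbb Ca_f),\qquad N(e)=\min_{t\in\mathbb R}\max|a_e-ta_f|.$$

**Lemma 2.** *Under (4), an admissible pair satisfies $\sigma\approx\inf_{N(e)>0}R(e)/N(e)$. If $f=f_1\otimes\dots\otimes f_d$, then $\sigma\approx\min_i\sigma_i$, where $\sigma_i$ is the one-dimensional value for $f_i$ and the image with $X\equiv1$.*

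*Proof.* By definition, $\sigma$ is the infimum of $\operatorname{dist}(e*g,f*V)/\min_t\|(e-tf)*g\|$. Complexifying $f*V$ does not change its distance from a real vector. Hence

$$\operatorname{dist}(e*g,f*V)^2=M^{-d}\sum_{\rm classes}|X|^2\operatorname{dist}(a_e,\mathbb Ca_f)^2,$$

$$\|(e-tf)*g\|^2=M^{-d}\sum_{\rm classes}|X|^2|a_e-ta_f|^2.$$

This proves the first claim and allows us to assume $X\equiv1$.

For separable $f$, the spaces $\mathcal U$ and $f*V$ are then tensor products. So is the compression of $\Pi$ to $\mathcal U$. The two largest eigenvalues of its $i$th factor are $1$ and $1-\sigma_i^2$. Its own second eigenvalue is therefore $\max_i(1-\sigma_i^2)$. ∎

For $d=1$, we identify a filter with the Laurent polynomial $e(z)=\sum_je_jz^j$, where now $z=e^{i\omega}$. Following the cross relation of [14], we put

$$W_e(z)=e(z)f(-z)-e(-z)f(z),\qquad w(\omega)=\varphi_0(\omega)\varphi_0(\omega+\pi).$$

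The formula for the distance to a line in $\mathbb C^2$ gives

$$\operatorname{dist}(a_e,\mathbb Ca_f)=w(\omega)|W_e(z)|/|a_f|. \tag{5}$$

Let $c=z+1/z$. On the unit circle, $c=2\cos\omega$, and $w>0$ exactly when $|c|<1$. Every real Laurent polynomial has a unique representation

$$A(c)+(z-1/z)B(c) \tag{6}$$

with real polynomials $A$ and $B$. On the circle, its real and imaginary parts are $A(c)$ and $2\sin(\omega)B(c)$.

We use two classical inequalities [2]. Let $A$ have degree at most $m$, with $|A|\le1$ on $[-1,1]$. Markov's inequality gives $|A'|\le m^2$ on $[-1,1]$. Bernstein's inequality gives $|A(c)|\le|c+\sqrt{c^2-1}|^m$ for complex $c$, with the branch of modulus at least one. In particular, $|A|\le\rho^m$ on $[-2,2]$.

**Lemma 3.** *Assume (4). Fix a nondegenerate closed interval $J\subset[0,\pi]$ and a continuous weight $b$ that is positive in its interior. Let $p$ be a real Laurent polynomial of degree at most $2n$, written as in (6). Then*

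$$|A(c)|+|B(c)|\lesssim\max\{b(\omega)|p(e^{i\omega})|:\ \omega\in J\text{ on the grid}\}$$

*for all complex $c$ at distance $o(1)$ from $2\cos J$.*

*Proof.* Call the right side $\mu$, and fix a closed interval $J'$ in the interior of $J$. Both $b$ and $\sin\omega$ are bounded below on $J'$. Thus $|A|,|B|=O(\mu)$ at the images of its grid points. These images have spacing $O(n^{-3})$, so Markov's inequality extends the bound to all of $2\cos J'$.

Given $\epsilon>0$, choose $J'$ sufficiently close to $J$. Bernstein's inequality, rescaled to $2\cos J'$, extends the bound to the stated points at a cost of at most $e^{\epsilon n}$ for large $n$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

### 3.2. The Best Blur

Let $S_n=1+2\sum_{k=1}^nT_k$, so that $S_n(\cos\vartheta)=\sin(K\vartheta/2)/\sin(\vartheta/2)$. Its zeros are $c_k=\cos\vartheta_k$, where $\vartheta_k=2\pi k/K$ and $1\le k\le n$. At these zeros,

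$$|S_n(-c_k)|=1/\cos(\vartheta_k/2)\ge1. \tag{7}$$

The box blur has transform $S_n(\cos\omega)/K$. Replacing $\cos\omega$ by $2\cos\omega$ moves all its zeros into the region where $w>0$, and this attains the rate of Theorem 2.

**Theorem 3.** *Assume (4), and let $\hat f(\omega)=\prod_iS_n(2\cos\omega_i)/S_n(2)$. Then all taps of $f$ are positive, $(f,g)$ is admissible, and $\sigma(f,g)\approx\rho^{-n}$. Consequently, the supremum of $\sigma(f,g)$ over all admissible blurs is $\rho^{-n+o(n)}$.*

*Proof.* Each $T_k(2\cos\omega)$ has nonnegative taps, and its taps at $\pm k$ are positive. Thus all taps of $f$ are positive, and they sum to one.

By Theorem 2 and Lemma 2, it remains to prove injectivity and $N(e)\lesssim\rho^nR(e)$ for $d=1$. Neither statement depends on the scale of $f$, so we take $f=S_n(c)$. Its zeros lie where $w>0$, and (7) shows that $a_f$ never vanishes.

For $|c|\le1$, we have $|a_f|\le K$. By (5) and Lemma 3 with the weight $w$, it follows that $|W_e|\lesssim R(e)$ for all $\omega\in[\pi/3,2\pi/3]$.

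Write $e$ as in (6). Where $2\cos\omega=c_k$, we have $W_e(z)=e(z)S_n(-c_k)$ and $2\sin\omega\ge\sqrt3$. Hence (7) gives

$$|A(c_k)|+|B(c_k)|\lesssim R(e)\qquad(1\le k\le n).$$

Subtract a multiple of $f$ from $e$ so that $A(1)=0$. This changes neither the displayed values nor $R(e)$ and $N(e)$.

Now $A(\cos\vartheta)$ and $\sin(\vartheta)B(\cos\vartheta)$ are trigonometric polynomials of degree at most $n$. Both are $\lesssim R(e)$ at all $K$ points $2\pi k/K$. By discrete Fourier inversion, so are their coefficients. Since $|\sin k\vartheta|\le k|\sin\vartheta|$, we get $|A|+|B|\lesssim R(e)$ on $[-1,1]$. Bernstein's inequality gives $|A|+|B|\lesssim\rho^nR(e)$ on $[-2,2]$, and hence $N(e)\lesssim\rho^nR(e)$. ∎

### 3.3. Blurs That Fill the Window

The blur in Theorem 3 has exponentially small end taps. For separable blurs without this property, the exponent at least doubles. This includes a Gaussian truncated at a fixed number of standard deviations.

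**Theorem 4.** *Assume (4), and let $(f,g)$ be admissible with $f=f_1\otimes\dots\otimes f_d$ and $\|f_i\|_1=1$. Suppose that both end taps of $f_1$ have modulus at least $e^{-o(n)}$. Then $\sigma\lesssim\rho^{-2n}$ and $\kappa\gtrsim\rho^{2n}$.*

*Proof.* By Lemmas 1 and 2, it suffices to bound $\sigma$ for $d=1$.

*Step 1: $f$ has a zero near 1, and $\log|f|$ is small.* We have $|z^nf(z)|\le\max(1,|z|)^{2n}$. By Jensen's formula, the mean of $\log|z^nf(z)|$ over $|z|=t$ is at least

$$\max\{\log|f_{-n}|,\ \log|f_n|+2n\log t\}.$$

Thus $n^{-1}\log|z^nf(z)|\to2\log^+|z|$ in $L^1$ on each circle, uniformly in the radius.

The limit is not harmonic in any disc around 1, whereas an $L^1$ limit of harmonic functions is harmonic. Therefore $f$ has a zero $r=r_n$ with $r\to1$. This is the classical Jentzsch–Szegő argument.

On the unit circle, $\log|f|$ is its mean plus $2n$ terms $\log|1-b_ke^{i\omega}|$ with $|b_k|\le1$. These terms are uniformly bounded in $L^4$. So $\log|f|$ has $L^4$ norm $O(n)$ and $L^1$ norm $o(n)$. By interpolation,

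$$\|\log|f|\|_{L^3}=o(n). \tag{8}$$

*Step 2: a weighted Chebyshev polynomial.* We use the Bernstein–Szegő construction [10]. On the circle, $|f(z)|^2+|f(-z)|^2=Q(c)$ for an even polynomial $Q$ of degree at most $2n$. By the Fejér–Riesz theorem,

$$Q(\cos\vartheta)=|s(e^{2i\vartheta})|^2,$$

where $s(u)=\sum_{k=0}^ns_ku^k$ is real and has no zero in the open unit disc. With $c=(\zeta+1/\zeta)/2$, define

$$P(c)=\sum_{k=0}^ns_kT_{|2n-1-2k|}(c)=\tfrac12\left[\zeta^{1-2n}s(\zeta^2)+\zeta^{2n-1}s(\zeta^{-2})\right].$$

This polynomial is odd, has degree at most $2n-1$, and satisfies $|P|\le\sqrt Q$ on $[-1,1]$. For $|\zeta|<1$, the maximum principle gives $|\zeta^{2n}s(\zeta^{-2})|\le|s(\zeta^2)|$. Consequently,

$$|P(c)|\ge\tfrac12|s(\zeta^2)|\left(|\zeta|^{1-2n}-|\zeta|^{-1}\right).$$

Take $c=r+1/r$, so that $c\to2$ and $\zeta\to1/\rho$. The number $\log|s(\zeta^2)|$ is the Poisson integral at $\zeta$ of $\frac12\log Q(\cos\vartheta)$, and the Poisson kernel stays bounded. For $\omega\in[\pi/3,2\pi/3]$ with $2\cos\omega=\cos\vartheta$, the integrand is at least $\log|f(e^{i\omega})|$, which is nonpositive.

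The Jacobian $d\vartheta/d\omega$ has only inverse square-root singularities, so it lies in $L^{3/2}$. Hölder's inequality and (8) give $\log|s(\zeta^2)|\ge-o(n)$. Hence

$$|P(r+1/r)|\gtrsim\rho^{2n}. \tag{9}$$

*Step 3: the perturbation.* The map $e\mapsto W_e$ sends the $(2n+1)$-dimensional space of filters into the $2n$-dimensional space of real odd Laurent polynomials of degree at most $2n-1$.

Suppose that its kernel contains a filter $e\notin\mathbb Rf$. Then $R(e)=0$, and $N(e)>0$ by Lemma 3, so $\sigma=0$.

Otherwise the map is onto, and we choose $e$ with $W_e(z)=P(z+1/z)$. Since $|a_f|\ge w\sqrt Q$, formula (5) gives $R(e)\le1$.

On the other hand, $W_e(r)=e(r)f(-r)$ and $|f(-r)|\lesssim1$. By (9), for every real $t$,

$$|(e-tf)(r)|=|e(r)|\gtrsim\rho^{2n}.$$

Apply Lemma 3 to $e-tf$ on $J=[0,\pi/3]$, where $\varphi_0=1$. It gives $N(e)\gtrsim\rho^{2n}$, and the theorem follows from Lemma 2. ∎

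### 3.4. Box Blurs and Random Blurs

We finally show that Theorem 4 is sharp, even against competitors far from the true pair.

**Theorem 5.** *Assume (4). Then $\sigma\approx\rho^{-2n}$ and $\kappa\approx\rho^{2n}$ in each of the following cases.*

1. *The filter $f$ is constant on its window, $\|f\|_1=1$, and $\gcd(K,M)=1$.*
2. *The filter is $f=f_1\otimes\dots\otimes f_d$, where each $f_i$ is obtained by normalizing $K$ independent uniform variables on $[0,1]$. Here the conclusion holds with probability $1-O(1/n)$.*

*In both cases, $\|f*u\|\gtrsim\|u\|$ for all $u\in V$.*

*Proof.* Steps 1 and 2 show that each one-dimensional factor has end taps $\gtrsim1$ and satisfies

$$\min_{\rm grid}|\hat f|\gtrsim1,\qquad\min_t\|e-tf\|_1\lesssim\max_{|z|=1}|W_e(z)|\quad\text{for all filters }e. \tag{10}$$

*Step 1: the box blur.* The end taps equal $1/K$. Since $\gcd(K,M)=1$, we have $|\hat f|\ge\sin(\pi/M)/K$ on the grid.

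At each $K$th root of unity $z\ne1$, we have $f(z)=0$, and $|f(-z)|\ge1/K$ by (7). Thus $|e(z)|\le K|W_e(z)|$ there. Subtract a multiple of $f$ so that $e(1)=0$. Discrete Fourier inversion then gives (10).

*Step 2: the random blur.* We work before normalization. Write $z^nf(z)=p(z^2)+zq(z^2)$, where $p$ and $q$ are independent and have degrees $n$ and $n-1$. For a root $r$ of $p$, put $r_+=\max(1,|r|)$. With probability $1-O(1/n)$, the following hold.

- (a) We have $f_{\pm n}\ge1/n$, $|\hat f|\ge1/(nM)$ on the grid, and $|p|\ge n^{-2}$ at all $n$th roots of unity.
- (b) Every root $r$ of $p$ satisfies $|q(r)|\ge n^{-2}r_+^{n-1}$.
- (c) Every root $r$ of $p$ satisfies $|p'(r)|\ge n^{-2}r_+^{n-2}$.

For (a) and (b), a uniform variable lies within $\epsilon$ of a given complex number with probability at most $2\epsilon$. Apply this to a single coefficient and take union bounds. In (b), use the constant coefficient of $q$ if $|r|\le1$, and its leading coefficient otherwise.

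For (c), condition on all coefficients of $p$ except the constant one. The roots in the closed unit disc lie on the curve $\{|u|\le1:\operatorname{Im}p(u)=0\}$, which does not depend on that coefficient. Almost every line meets this curve in at most $n$ points, so Crofton's formula bounds its length by $\pi n$.

As the constant coefficient varies, a simple root moves along the curve with speed $1/|p'(r)|$. Each point of the curve is a root for at most one value of that coefficient. Therefore

$$\mathbb E\sum_{p(r)=0,\ |r|\le1}|p'(r)|^{-1}\le\pi n.$$

The sum thus exceeds $n^2$ with probability at most $\pi/n$. For the other roots, apply the same argument to $u^np(1/u)$, whose derivative at $1/r$ is $-r^{2-n}p'(r)$.

Now assume (a)–(c). Cauchy's root bound gives $r_+\le n+1$. Write $z^ne(z)=p_e(z^2)+zq_e(z^2)$ and $Z=q_ep-p_eq$. Then $\deg Z\le2n-1$, and $|W_e(z)|=2|Z(z^2)|$ on the circle. Let $\mu=\max_{|u|=1}|Z(u)|$.

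Subtract a multiple of $f$ so that $\deg p_e\le n-1$. Lagrange interpolation gives

$$p_e(u)=-\sum_{p(r)=0}\frac{Z(r)}{q(r)p'(r)}\,\frac{p(u)}{u-r}.$$

Since $|Z(r)|\le\mu r_+^{2n-1}$, each scalar factor has modulus at most $n^4r_+^2\mu$. The coefficients of $p(u)/(u-r)$ have modulus at most $n+1$. To see this, divide from the leading term if $|r|\le1$, and from the constant term otherwise. Thus the coefficients of $p_e$ are $\lesssim\mu$.

By (a), the polynomial $q_e=(Z+p_eq)/p$ is $\lesssim\mu$ at the $n$th roots of unity. Its degree is at most $n-1$, so its coefficients are also $\lesssim\mu$. Normalizing $f$ costs only a polynomial factor, and (10) follows.

*Step 3: the angle.* In one dimension, $|a_f|\le1$. By (5), Lemma 3, and Bernstein's inequality,

$$\max_{|z|=1}|W_e(z)|\lesssim\rho^{2n}R(e).$$

With (10), this gives $N(e)\lesssim\rho^{2n}R(e)$. Lemma 2 extends this inequality to dimension $d$. Together with Theorem 4, we obtain $\sigma\approx\rho^{-2n}$ and $\kappa\gtrsim\rho^{2n}$.

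Also, (10) gives $m_f:=\min|a_f|\gtrsim1$. This proves the last assertion of the theorem.

*Step 4: the global bound.* Scale $g$ so that $\min|X|=1$. Then $|X|\approx1$ and $\|g\|\approx1$. Take any filter $f'$ and any $g'\in V$, with $\hat g'=\varphi X'$. Put $\epsilon=\|f'*g'-y\|$. On every class,

$$|X'a_{f'}-Xa_f|\lesssim\epsilon. \tag{11}$$

If all $a_{f'}$ vanish, then $\epsilon=\|y\|\gtrsim\|g\|$, and there is nothing to prove. Otherwise, rescale $f'$ and $g'$ inversely so that $\max|a_{f'}|=1$.

Where $a_{f'}\neq0$, inequality (11) shows that the sine of the angle between $\mathbb Ca_{f'}$ and $\mathbb Ca_f$ is $\lesssim\epsilon$. Hence $R(f')\lesssim\epsilon$, and Step 3 gives

$$\tau:=\epsilon+N(f')\lesssim\rho^{2n}\epsilon.$$

If $\tau>m_f/4$, then $\operatorname{dist}(g,\mathbb Rg')\le\|g\|\lesssim\tau$.

Suppose that $\tau\le m_f/4$, and let $t$ attain $N(f')$. Since $|a_f|\le1$, we have $|t|\ge3/4$. Hence $|a_{f'}|\ge m_f/2$ on every class, and (11) gives $|X'|\lesssim1$. Consequently,

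$$m_f|tX'-X|\le|X'a_{f'}-Xa_f|+\tau|X'|\lesssim\tau.$$

So $\|tg'-g\|\lesssim\tau$. In both cases $\operatorname{dist}(g,\mathbb Rg')\lesssim\rho^{2n}\epsilon$, which proves $\kappa\lesssim\rho^{2n}$. ∎

## 4. Conclusion

In the exact Meyer subspace, the model itself limits blind deconvolution. Under (4), no blur has an angle larger than $(2+\sqrt3)^{-n+o(n)}$, and an explicit positive blur attains this rate. For the box and random blurs of Theorem 5, the global condition number is $(2+\sqrt3)^{2n+o(n)}$, although the condition number with a known filter is subexponential. These results do not rule out good reconstructions such as those in [12]. They show that, in this model, a small residual cannot certify such a reconstruction, so further prior information is needed.

Three questions remain open:

- Theorems 1 and 2 hold for every image size, but the matching rates assume $M\ge n^3$. We have not determined the rates when $M$ is proportional to $n$.
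- We do not know the exact rate for typical nonseparable blurs or for diagonal motion blur.
- Theorem 3 identifies the best rate for $\sigma$. We have not identified the best rate for $\kappa$ over all blurs.
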